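\documentclass{article}
\usepackage[a4paper, total={5.7in, 8.6in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend, ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorembis}{Theorem 1bis}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\arsinh}{arsinh}

\title{\textbf{Majority Vote: Fault-Tolerance to Omniscient Adversaries Takes $\sqrt d$ Samples}}
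\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed algorithms such as \textsc{SignSGD} tolerate blind adversaries with a sample size that does not depend on the number $d$ of parameters. Against adversaries that know the data of the honest workers, the guarantees for non-convex objectives come from uniform convergence and need a sample size linear in $d$. We prove that, for a fixed number of workers, the right order is $\sqrt d$. We give a majority vote that finds an $\eps$-stationary point with $\widetilde O(\sqrt d)\,\mathrm{poly}(1/\eps)$ samples per worker. It needs only bounded variance, and the adversaries may know all the data and all the random bits. Conversely, suppose that each worker has $N\le\sqrt d/\mathrm{polylog}(d)$ samples and that the failure probability must be below the fraction of adversaries. Then no protocol has a rate better than $1/\sqrt{\log N}$, and this rate is attained. Up to factors polynomial in $1/\eps$ and $\log d$, the sample complexity is therefore $\min\{\sqrt d,\ e^{\Theta(1/\eps^2)}\}$.
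\end{abstract}

\section{Introduction}

Large models are trained on many devices, and a device usually holds far fewer samples than the model has parameters. We study the centralized synchronous setting, in which a server and $M$ workers with $N$ samples each look for a stationary point of a smooth objective on $\R^d$. A fraction $\alpha<1/2$ of the workers is adversarial.

How much harm these workers can do depends on what they know. Bernstein et al.~\cite{bernstein} showed that \textsc{SignSGD} with majority vote resists blind adversaries. Akoun and Meyer~\cite{akoun} asked for the same guarantee against every kind of adversary, including omniscient ones, and without symmetry of the noise. Their analysis treats the honest votes as fresh random variables at each iteration. This is no longer legitimate if the adversaries know the honest datasets, as they may when data are shared or reused. Such adversaries can steer the model to a point where the honest data are misleading.

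In this article we determine the cost of this knowledge. Fix $M$ and a failure probability below $\alpha$, and let $d=N^a$. The smallest gradient norm that a protocol can guarantee is
\[
\text{at most } N^{-(2-a)/12+o(1)}\ \text{ if } a<2,
\qquad\qquad
\Theta\big(1/\sqrt{\log N}\big)\ \text{ if } a>2 .
\]
Thus polynomial rates survive well into the overparameterized regime, and they end at $d\approx N^2$. The positive result uses a majority vote on whole update vectors. The negative result holds for every protocol, whatever its communication and computation, and already for one adversary among three workers.

\section{Previous work}

In this section we fix the setting and recall what is known for each kind of adversary.

\subsection{Assumptions}

The objective is $f(x)=\E F(x;z)$ and its gradient is $g(x)$. The workers hold independent samples $z$ from the same unknown distribution. Norms without a subscript are Euclidean.

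\begin{assumption}[Lower bound]
The initial point satisfies $f(x_0)-\inf f\le\Delta$.
\end{assumption}
\begin{assumption}[$L$-smooth]
The gradient $g$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Variance bound]
For every $x$, we have $\E\nabla F(x;z)=g(x)$ and $\E\|\nabla F(x;z)-g(x)\|^2\le\sigma^2$.
\end{assumption}

A \emph{protocol} is any interactive randomized procedure at the end of which the server outputs a point $\hat x$. It may depend on $F,L,\Delta,\sigma$. The goal is $\|g(\hat x)\|\le\eps$ with probability at least $1-\beta$. We write $\kappa=L\Delta/\eps^2$ and assume $\kappa\ge1$.

The papers \cite{akoun,bernstein} use coordinate-wise constants $\vec L=(L_i)$ and $\vec\sigma=(\sigma_i)$, and they measure $\|g\|_1$. Our upper bounds apply to that setting after multiplying $x_i$ by $(L_i+\sigma_i\|\vec L\|_1/\|\vec\sigma\|_1)^{1/2}$. In the new variables $L=1$ and $\sigma^2=\|\vec\sigma\|_1^2/\|\vec L\|_1$, and the old $\|g\|_1$ is at most $(2\|\vec L\|_1)^{1/2}$ times the new $\|g\|$. Our lower bound is proved in both settings.

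\subsection{Blind and online adversaries}

\begin{definition}[Online adversaries]
Online adversaries may collude and send arbitrary messages. They see everything computed so far, but not the samples that the honest workers have yet to use.
\end{definition}

Blind adversaries, which do not see the other workers at all, are a special case. For them, and for symmetric unimodal noise, majority vote has the dimension-free rate $N^{-1/4}$~\cite{bernstein}. Majority vote against colluding adversaries is studied in \cite{akoun,mengoli,paz}. Robust aggregation with momentum achieves the rate $N^{-1/4}$ against online adversaries under Assumptions 1 to 3 alone~\cite{karimireddy,shi}.

\subsection{Adversaries that know the data}

Chen, Su and Xu~\cite{chen} allow the adversaries to know all the samples and the random bits of the server. They treat strongly convex objectives, as do Su and Xu~\cite{suxu}. Yin et al.~\cite{yin} also cover non-convex objectives. These works control the aggregated gradient uniformly in $x$. This produces an error term proportional to $\sqrt{d/(MN)}$, which is small only when $MN\gg d$.

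For other tasks, knowledge of the data is known to cost a polynomial factor (mean testing~\cite{canonne}) or to destroy learnability (certain classes of distributions~\cite{lechner}). For corruptions of individual samples, Blanc and Valiant~\cite{blanc} bound this cost by a polynomial in the sample size and the logarithm of the domain size. Boudou et al.~\cite{boudou} separate Byzantine failures from data poisoning through the stability of robust gradient descent.

\section{Extension to omniscient adversaries}

\begin{definition}[Omniscient adversaries]
Omniscient adversaries know the distribution, the $M$ datasets and all the random bits of the protocol in advance. They control fewer than $M/2$ workers, which they may choose using this knowledge, and they send arbitrary messages.
\end{definition}

Our plan is to limit the number of trajectories among which the adversaries can choose, and then to take a union bound over these trajectories, as in adaptive data analysis~\cite{dfhprr}. There is a feedback loop to avoid. The adversaries can pick a point where the honest workers disagree more than usual, and this gives them more choice at the next step.

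We therefore compare convex hulls of gradients instead of averages. The hulls of $n$ honest gradients nearly meet except with probability exponentially small in $n$. The server then elects the first suitable element of a random list, a device that goes back to min-wise hashing~\cite{broder}. Intersections of hulls also appear in Byzantine vector agreement~\cite{mendes}.

Set
\[
\rho=\eps/20,\qquad b=\lceil4\sigma^2/\rho^2\rceil,\qquad K=\lceil8\kappa\rceil,\qquad \lambda=32M\rho/\sqrt n .
\]

\begin{algorithm}[H]
\LinesNumbered
\KwIn{initial point $x=x_0$, number $n$ of mini-batches per round.}
\For{$K$ rounds}{
 \ForEach{worker $m$}{
  compute $n$ gradients at $x$, each averaged over $b$ unused samples\;
  keep those that are within $2\rho$ of more than $n/2$ of the $n$ gradients\;
  \textbf{push} their convex hull $C_m$ \textbf{to} server\;
 }
 \For{the server}{
  draw independent candidates uniformly in the ball of radius $\sqrt{2L\Delta}+4\rho$\;
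  elect the first candidate $y$ with $\dist(y,C_m)\le\rho$ for more than $M/2$ workers\;
  \lIf{there is none, or $\|y\|\le4\eps/5$}{\textbf{return} $x$}
  $x\leftarrow x-y/L$, and \textbf{push} $x$ \textbf{to} workers\;
 }
}
\textbf{return} $x$\;
\caption{Majority vote on convex hulls.}
\end{algorithm}

\medskip

In the analysis, $C_m$ denotes the set computed from the true data of worker $m$, whatever that worker sends. Let $\B$ be the unit ball and let $h_C(u)=\max_{c\in C}\ip uc$. A round is \emph{good at $x$} if
\[
C_m\subset g(x)+3\rho\B\ \text{ for all } m,\qquad\text{and}\qquad\bigcap_{m=1}^M(C_m+\lambda\B)\neq\emptyset .
\]

\begin{lemma}\label{lem:hull}
For a fixed $x$, a round is good except with probability $2Me^{-n/(8M^2)}$.
\end{lemma}

\begin{proof}
Write $g=g(x)$. Call a mini-batch gradient $G$ an inlier if $\|G-g\|\le\rho$. This has probability at least $3/4$. By Hoeffding's inequality, a given worker has more than $n/2$ inliers except with probability $e^{-n/8}$. In that case it keeps all its inliers, and every point it keeps is within $3\rho$ of $g$.

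We now use a margin argument, as in~\cite{lugosi}. For $\|u\|=1$ and $|\theta|\le3\rho$, let
\[
\omega_{u,\theta}(G)=\one\{G\text{ is an inlier}\}\,\min\big\{1,\ (\ip u{G-g}-\theta)_+/\lambda\big\}.
\]
Let $Z$ be the supremum over $(u,\theta)$ of the expectation of $\omega_{u,\theta}$ minus its average over the worker's $n$ gradients. Symmetrization and the contraction principle~\cite{blm} give
\[
\E Z\le\frac2\lambda\cdot\frac{\rho+3\rho}{\sqrt n}=\frac1{4M}.
\]
By the bounded differences inequality, $Z\le1/(2M)$ except with probability $e^{-n/(8M^2)}$.

Suppose that both events hold for all workers. For $\theta=h_{C_m}(u)-\ip ug$, the average of $\omega_{u,\theta}$ over the gradients of worker $m$ is zero. Hence, for every $m$ and every $u\in\R^d$, a fresh gradient $G$ satisfies
\begin{equation}\label{eq:half}
\Pp\big(G\text{ is an inlier and }\ip uG>h_{C_m}(u)+\lambda\|u\|\big)\le\frac1{2M}.
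\end{equation}
Assume that the sets $C_m+\lambda\B$ have no common point. Separating their product from the diagonal of $(\R^d)^M$ gives vectors $u_m$ with
\[
\sum_mu_m=0,\qquad\sum_m\big(h_{C_m}(u_m)+\lambda\|u_m\|\big)<0 .
\]
By \eqref{eq:half} and $1/2<3/4$, some inlier $G$ has $\ip{u_m}G\le h_{C_m}(u_m)+\lambda\|u_m\|$ for all $m$. Summing over $m$ gives $0<0$, a contradiction.
\end{proof}

Worker $m$ approves the candidates in $A_m=C_m+\rho\B$. The next lemma is the source of the $\sqrt d$.

\begin{lemma}\label{lem:vol}
Let $\lambda\le\rho/4$ and $d\ge8\log(2M)$. In a good round,
\[
\frac{\vol(\bigcup_mA_m)}{\vol(\bigcap_mA_m)}\le\Lambda:=8M^3\exp\Big(3\sqrt{2d\log n}+2048M^2d/n\Big).
\]
\end{lemma}

\begin{proof}
A uniform unit vector $u$ satisfies $\E e^{\ip ua}\le e^{\|a\|^2/(2d)}$. The set $C_m-g(x)$ is the hull of at most $n$ points of norm at most $3\rho$, so $\E h_{C_m}(u)\le3\rho\sqrt{2\log(n)/d}$. Urysohn's inequality~\cite{schneider} states that $\vol(A)\le(\E h_A(u))^d\vol(\B)$ for every convex body $A$. Therefore
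\[
\vol(A_m)\le e^{3\sqrt{2d\log n}}\vol(\rho\B).
\]

Next, take a point $c$ and points $c_m\in C_m$ with $\|c-c_m\|\le\lambda$. Let $\zeta=2\lambda^2/\rho^2+2\log(2M)/d\le1/2$, and let $w$ be uniform in $\rho\sqrt{1-\zeta}\,\B$. By the same exponential bound, with probability at least $1/2$ we have, for all $m$,
\[
2\ip w{c-c_m}\le2\rho\lambda\sqrt{2\log(2M)/d}\le\lambda^2+2\rho^2\log(2M)/d .
\]
This implies $\|c+w-c_m\|\le\rho$ for all $m$. Hence
\[
\vol\Big(\bigcap_mA_m\Big)\ge\tfrac12(1-\zeta)^{d/2}\vol(\rho\B)\ge\tfrac12e^{-d\zeta}\vol(\rho\B).
\]
Since $e^{d\zeta}=4M^2e^{2048M^2d/n}$, the lemma follows.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $d\ge8\log(2MK/\beta)$ and $\ell=\log(2dMK/\beta)$. Run Algorithm 1 under Assumptions 1 to 3 with $n=\lceil CM^2K\sqrt d\,\ell\rceil$, where $C$ is a large absolute constant. With probability at least $1-\beta$, its output satisfies $\|g(\hat x)\|\le\eps$ simultaneously for all behaviours of omniscient adversaries. The number of samples per worker is
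\[
N=Knb=O\Big(M^2\kappa^2\Big(1+\frac{\sigma^2}{\eps^2}\Big)\sqrt d\;\ell\Big).
\]
\end{theorem}

\begin{proof}
Consider a round that is good at a point $x$ with $f(x)\le f(x_0)$. Then $\|g(x)\|\le\sqrt{2L\Delta}$, so the ball of candidates contains every $A_m$. Call a candidate \emph{electable} if it lies in $\bigcup_mA_m$ and comes no later than the first candidate in $\bigcap_mA_m$.

The winner is electable, whatever the adversaries send. Indeed, every majority contains an honest worker, and the honest workers form a majority. Given the data, the number of electable candidates is geometric, with mean at most $\Lambda$ by Lemma~\ref{lem:vol}.

An electable $y$ has $\|y-g(x)\|\le4\rho=\eps/5$. If $\|y\|\le4\eps/5$, then $\|g(x)\|\le\eps$. Otherwise,
\begin{equation}\label{eq:descent}
f(x-y/L)-f(x)\le-\frac{\|y\|^2}{2L}+\frac{\eps\|y\|}{5L}\le-\frac{4\eps^2}{25L}.
\end{equation}
So if all its rounds are good, the algorithm stops within $K$ rounds with a correct output.

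Let $R_0=\{x_0\}$. Let $R_{k+1}$ consist of the points $x-y/L$ such that $x\in R_k$, round $k$ is good at $x$, and $y$ is electable at $x$ with $\|y\|>4\eps/5$. By \eqref{eq:descent}, $f\le f(x_0)$ on these sets. They are defined without reference to the adversaries, and $R_k$ is independent of the samples and candidates of round $k$. Hence $\E|R_k|\le\Lambda^k$, and Lemma~\ref{lem:hull} gives
\[
\Pp(\text{for some $k<K$, round $k$ is not good at some point of }R_k)\le2MK\Lambda^Ke^{-n/(8M^2)}.
\]
For large $C$ we have $\lambda\le\rho/4$ and $K\log\Lambda\le n/(16M^2)$, so this probability is at most $\beta$. Outside this event, induction shows that every execution stays in the sets $R_k$ and has only good rounds.
\end{proof}

The election may examine exponentially many candidates. This can be avoided if the server has unpredictable random bits.

\begin{theorembis}
Suppose that the adversaries know all the data, but learn the server's random bits for a round only after sending their messages for that round. Then the accuracy, confidence and sample size of Theorem~\ref{thm:upper} are achieved by a protocol that replaces each election with at most $2^M$ convex programs of polynomial size.
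\end{theorembis}

\begin{proof}
The server tries each majority of workers and finds a point $y_0$ within $2\lambda$ of all their reported hulls. In a good round such a point exists, and it is within $2\lambda$ of an honest hull. The server uses $y=y_0+w$ with $w\sim\mathcal N(0,\rho^2I/(16d))$. Except with probability $Ke^{-d/2}\le\beta/2$, all these noise vectors have norm at most $\rho/2$. Then $\|y-g(x)\|\le4\rho$ in good rounds, and the descent argument applies. It remains to bound the probability $\pi$ of meeting a round that is not good.

In a good round, let $\mathcal Z$ be the set of averages of $j=\lceil\sqrt d\rceil$ points, with repetition, kept by one worker on its true data. Then $|\mathcal Z|\le Mn^j$. Sampling $j$ points from a convex combination (Maurey's argument) shows that every point of $\bigcup_mC_m$ is within $3\rho d^{-1/4}$ of $\mathcal Z$.

Define a reference process on the same data, in which $y_0$ is uniform in $\mathcal Z$. Stop both processes at their first round that is not good. In the reference process the iterate is independent of the unused samples, so such a round occurs with probability at most $2MKe^{-n/(8M^2)}$.

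Now fix the data and the adversaries' random bits. The reference density of $y$ is at least $1/|\mathcal Z|$ times the Gaussian density centred at the point of $\mathcal Z$ nearest to $y_0$. So in each good round the likelihood ratio of the two processes has conditional second moment, under the reference process, at most
\[
\Lambda'=Mn^j\exp\big(16d\,(2\lambda/\rho+3d^{-1/4})^2\big).
\]
The Cauchy--Schwarz inequality gives $\pi^2\le2MK(\Lambda')^Ke^{-n/(8M^2)}$. For large $C$ this is at most $\beta^2/4$.
\end{proof}

The dimension can be removed entirely, at an exponential price.

\begin{theorem}\label{thm:free}
Under Assumptions 1 to 3, and in any dimension, $N=(M/\beta)(1+\sigma^2/\eps^2)e^{O(\kappa)}$ samples per worker suffice to obtain $\|g(\hat x)\|\le\eps$ with probability at least $1-\beta$ against omniscient adversaries.
\end{theorem}

\begin{proof}
Each worker runs $K$ steps of SGD on its own, with step $1/L$ and batch size $b'=\lceil1800M4^K\sigma^2/(\beta\eps^2)\rceil$, and sends its trajectory. Let $(x_k^*)$ be the trajectory of exact gradient descent. The root mean square distance $e_k$ between the two satisfies $e_{k+1}\le2e_k+\sigma/(L\sqrt{b'})$. By Chebyshev's inequality, with probability at least $1-\beta$, all $M$ true trajectories stay within $r=\eps/(30L)$ of $(x_k^*)$.

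The server picks a reported trajectory that stays within $2r$ of a majority of the reported ones. Any honest trajectory qualifies, and the chosen one stays within $3r$ of $(x_k^*)$. The server returns the starting point of its shortest step. Since $\min_{k<K}\|g(x_k^*)\|\le\sqrt{2L\Delta/K}\le\eps/2$, the output has gradient norm at most $\eps/2+15Lr=\eps$.
\end{proof}

\begin{remark}
None of these results needs symmetric noise, higher moments, or smoothness of the individual losses $F(\cdot\,;z)$.
\end{remark}

\section{A Byzantine strategy against every protocol}

We now show that one of the two prices, $\sqrt d$ or $e^{\Omega(\kappa)}$, must be paid. The adversaries will only modify their own datasets and then follow the protocol. They do not need its random bits.

\begin{theorem}\label{thm:lower}
For every $\eta\in(0,1)$ there are constants $c,C>0$ with the following property. Let $M\ge3$, let $\alpha M<M/2$ be a positive integer, let $N\ge1$ and $L,\Delta,\sigma>0$, and suppose that
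\[
d\ge CQ^2\log^8Q,\qquad\text{where } Q=M^2N(1+L\Delta/\sigma^2).
\]
There is a loss $F$, with every $F(\cdot\,;z)$ being $L$-smooth, such that the following holds. For every protocol there are a distribution satisfying Assumptions 1 to 3, a fixed set of $\alpha M$ workers and an omniscient strategy for which, with probability at least $(1-\eta)\alpha$,
\[
\|g(\hat x)\|>c\sqrt{\frac{L\Delta}{\log Q}}\qquad\text{and}\qquad\|g(\hat x)\|_1>c\sqrt{\frac{dL\Delta}{\log^3Q}} .
\]
Each coordinate of the stochastic gradient has variance at most $\sigma^2/d$.
\end{theorem}

The proof has three ingredients. First, an estimate of a high-dimensional mean is slightly correlated with the noise of some worker. This is the fingerprinting phenomenon~\cite{dssuv}. Second, we build an objective whose stationary points encode such an estimate far out in hyperbolic space, where this slight correlation becomes visible to a smooth loss. Hyperbolic geometry has been used for lower bounds in Riemannian optimization~\cite{hamilton}; here we must transfer it to $\R^d$ without creating new stationary points. Third, the objective has exponentially many components, so that some of them are absent from all the datasets, as in~\cite{feldman}. The adversaries align their noise with these.

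The notation below is independent of that of Section 3.

\subsection{The loss}

Let $\gamma>0$ be a small absolute constant and let $\delta=\gamma^4$. Let $q$ be a large integer, chosen in Section 4.3, and define $T$ by $e^{2T}=\delta q$.

For $p=(p_0,\bar p)$ and $r=(r_0,\bar r)$ in $\R\times\R^q$, write $[p,r]=p_0r_0-\ip{\bar p}{\bar r}$. Hyperbolic space is the set $\{p:[p,p]=1,\ p_0>0\}$, with the distance $D$ given by $\cosh D(p,r)=[p,r]$. Its unit-speed geodesics satisfy $p''=p$, and its balls are convex.

Let $\Omega$ be the closed ball of radius $T$ around $o=(1,0)$. Since $D(p,r)\le\|\bar p-\bar r\|$, it has a $\delta$-net $P$ that contains $o$ and has at most $(3e^T/\delta)^q$ points. For $X\in\R^q$, define
\[
u(p)=\bar p/p_0,\qquad\Phi(p,r)=\log[p,r],\qquad a_X(p)=\ip X{\bar p}-p_0/2 .
\]
Note that $\|u(p)\|<1$. Let $A_X=\arsinh a_X$ if $\|X\|\le2$, and $A_X=0$ otherwise. Finally, let $d_1=\lceil d/2\rceil$.

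\begin{lemma}\label{lem:geo}
\emph{(a)} For each unit-speed geodesic $p(t)$ and each point $r$, there is $t_r$ such that $\frac{d}{dt}\Phi(p(t),r)=\tanh(t-t_r)$ and $|t-t_r|\le D(p(t),r)$ for all $t$.

\emph{(b)} If $\|X\|\le2$, the gradient of $A_X$ has squared norm $(a_X^2+\|X\|^2-\frac14)/(a_X^2+1)\le4$, and $|A_X''|\le3$ along unit-speed geodesics.

\emph{(c)} If $T$ and $d/(qT^5)$ exceed a suitable absolute constant, there is $\varphi:P\to\R^{d_1}$ such that $\varphi(o)=0$ and, for all $p,r\in P$,
\[
\|\varphi(p)\|_\infty\le T/\sqrt{d_1},\qquad\big|\tfrac12\|\varphi(p)-\varphi(r)\|^2-\Phi(p,r)\big|\le\delta .
\]
\end{lemma}

\begin{proof}
(a) The function $y(t)=[p(t),r]$ satisfies $y''=y$ and $y\ge1$. Hence $y=c\cosh(t-t_r)$ with $c\ge1$.

(b) We have $a_X(p)=-[e,p]$ for $e=(\frac12,X)$. The tangent component $e-[e,p]p$ has squared length $[e,p]^2-[e,e]$, which gives the gradient. From $a_X''=a_X$ we get $A_X''=(1-A_X'^2)\tanh A_X$.

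(c) The kernel $-\log(1-\ip{u(p)}{u(r)})=\sum_{j\ge1}\ip{u(p)}{u(r)}^j/j$ is positive semidefinite (compare~\cite{faraut}). The centred Gaussian process $G$ with this covariance has
\[
G_o=0,\qquad\E G_p^2=2\log p_0\le2T,\qquad\tfrac12\E(G_p-G_r)^2=\Phi(p,r).
\]
Clipping $G$ to $[-T,T]$ changes the last quantity by $O(Te^{-T/16})\le\delta/2$. Let the coordinates of $\sqrt{d_1}\,\varphi$ be independent clipped copies of $G$. By Hoeffding's inequality, a given pair fails with probability at most $2e^{-d_1\delta^2/(8T^4)}$. A union bound over the $|P|^2$ pairs concludes.
\end{proof}

For a probability measure $\mu$ on $P$, write $\mu\varphi=\int\varphi\,d\mu$, and similarly for other functions. Let $\Var_\mu\varphi=\mu\|\varphi\|^2-\|\mu\varphi\|^2$ and $\Psi_\mu(p)=\int\Phi(p,r)\,d\mu(r)$. The function $\Psi_\mu$ is $1$-Lipschitz by (a). By (c),
\begin{equation}\label{eq:mean}
\big|\tfrac12\|\varphi(p)-\mu\varphi\|^2+\tfrac12\Var_\mu\varphi-\Psi_\mu(p)\big|\le\delta\qquad(p\in P).
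\end{equation}

Split $x=(x',x'')\in\R^{d_1}\times\R^{d-d_1}$, and let $\iota$ be the unit vector of the second block whose entries are equal and positive. A \emph{base sample} $z$ specifies a vector $X\in\R^q$ and a function $\psi:P\to[0,\delta]$. Its loss is
\begin{equation}\label{eq:loss}
F_z(x)=\min_\mu\Big\{\tfrac12\|x'-\mu\varphi\|^2+\tfrac12\|x''-(\mu\psi)\iota\|^2+\tfrac{1-\delta}2\Var_\mu\varphi-\gamma\,\mu A_X\Big\},
\end{equation}
where $\mu$ ranges over the probability measures on $P$. This smoothing is in the spirit of Lasry and Lions~\cite{lasry}. Let $\mu_z$ be the minimizer of least Euclidean norm. It depends on $x$.

\begin{lemma}\label{lem:smooth}
The gradient $\nabla F_z(x)=x-(\mu_z\varphi,(\mu_z\psi)\iota)$ is $(1/\delta)$-Lipschitz, and $F_z(0)-\inf F_z\le T$. Under any law of $z$, each coordinate of $\nabla F_z(x)$ has variance at most $2T^2/d$.
\end{lemma}

\begin{proof}
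Put $y=(\mu\varphi,(\mu\psi)\iota)$. The expression in \eqref{eq:loss} equals
\[
\tfrac12\|x\|^2-\ip xy+\tfrac\delta2\|y'\|^2+\tfrac12\|y''\|^2+(\text{a linear function of }\mu).
\]
So $\frac12\|x\|^2-F_z(x)$ is the conjugate of a $\delta$-strongly convex function of $y$. It is therefore convex and $(1/\delta)$-smooth, and its gradient is the optimal $y$. This gives the first claim. Next, $F_z\ge-\gamma(2T+1)$, and the Dirac mass at $o$ gives $F_z(0)\le2\gamma$. Finally, the coordinates of $y$ are bounded by $T\sqrt{2/d}$.
\end{proof}

\subsection{Stationary points}

Let $X\sim\mathcal N(v,I/q)$, let $\psi$ be any random function as above, and let $g=\nabla\E F_z$. Fix $0<\eps_0\le\delta$. Call $x$ \emph{nearly stationary} if
\[
\|g(x)\|\le\eps_0\qquad\text{or}\qquad\|g(x)\|_1\le\eps_0\sqrt d/T .
\]
Let $\hat p\in P$ minimize $\|x'-\varphi(p)\|$, with a fixed rule for ties, and let $\hat u=u(\hat p)$. The vector $\hat u$ depends only on $x$, and not on the distribution.

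\begin{lemma}\label{lem:stat}
Let $\frac12\le\|v\|^2\le2$ and let $x$ be nearly stationary. Then
\[
\ip{\hat u}v\ge3/8,\qquad\big|\ip{x''}\iota-\E[\mu_z\psi]\big|\le\eps_0 .
\]
Moreover, almost surely, $\|u(p)-\hat u\|\le C_0/\sqrt q$ for all $p\in\supp\mu_z$, where $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
The constants in $O(\cdot)$ do not depend on $\gamma$. Let $\nu=\E\mu_z$ and $\Psi=\Psi_\nu$. Since $P$ is finite, $\supp\mu_z\subset\supp\nu$ almost surely. Write $g(x)=(g',g'')$, so that $x'=\nu\varphi+g'$ and $x''=\E[\mu_z\psi]\iota+g''$. Either form of near stationarity gives
\begin{equation}\label{eq:test}
|\ip{g''}\iota|\le\eps_0,\qquad|\ip{g'}{\varphi(p)-\varphi(r)}|\le3\delta\,(1+D(p,r))\quad(p,r\in P).
\end{equation}
This proves the claim about $x''$.

\emph{Step 1: optimality of $\mu_z$.} Up to a constant independent of $p$, the derivative of the expression in \eqref{eq:loss} with respect to $\mu(p)$, at $\mu_z$, is
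\[
\tfrac12\|\varphi(p)-\nu\varphi\|^2-\gamma A_X(p)-\tfrac\delta2\|\varphi(p)-\mu_z\varphi\|^2-\ip{g'}{\varphi(p)}+(\mu_z\psi-\ip{x''}\iota)\psi(p).
\]
Every $p\in\supp\mu_z$ minimizes this over $P$. By \eqref{eq:mean} and \eqref{eq:test}, the last three terms vary by $O(\delta)$ between points at distance at most $2$. Rounding to the net, we obtain
\[
(\Psi-\gamma A_X)(r)\ge(\Psi-\gamma A_X)(p)-O(\delta)\qquad\text{for } r\in\Omega \text{ with } D(p,r)\le1 .
\]
Let $w\in\Omega$ satisfy $D(p,w)\ge\gamma^2$, and let $V$ be the unit tangent vector at $p$ pointing to $w$. Take $r$ at distance $\gamma^2$ from $p$ in this direction. The second derivatives are bounded by Lemma~\ref{lem:geo}, so Taylor's formula gives
\begin{equation}\label{eq:first}
\partial_V\Psi(p)-\gamma\,\partial_VA_X(p)\ge-O(\gamma^2).
\end{equation}

\emph{Step 2: $\nu$ is concentrated near $\hat p$.} Let $R$ be the diameter of $\supp\nu$, and let $p(t)$, $0\le t\le R$, join two points that realize it. Suppose that $R\ge\gamma^2$. Applying \eqref{eq:first} at both ends gives $(\Psi\circ p)'(0)\ge-3\gamma$ and $(\Psi\circ p)'(R)\le3\gamma$. For $r\in\supp\nu$, Lemma~\ref{lem:geo}(a) gives $|t_r|\le R$ and $|R-t_r|\le R$, so $t_r\in[0,R]$. Therefore
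\[
6\gamma\ge\int\big(\tanh(R-t_r)+\tanh t_r\big)\,d\nu(r)\ge\tanh R .
\]
In all cases $R=O(\gamma)$.

Now let $p\in\supp\nu$. The definition of $\hat p$, together with \eqref{eq:mean} and \eqref{eq:test}, gives
\[
\log\cosh\big((D(p,\hat p)-R)_+\big)\le\Psi(\hat p)\le\Psi(p)+5\delta+3\delta D(p,\hat p).
\]
Since $\Psi(p)\le R^2/2$, it follows that $D(p,\hat p)=O(\gamma)$.

\emph{Step 3: $A_v$ cannot increase quickly from $\hat p$.} Fix $w\in\Omega$ with $D(\hat p,w)=1$. The tangent vector $w-[w,p]p$ at $p$ points to $w$ and has length $\sinh D(p,w)$. The derivative of $\Phi(\cdot,r)$ along it is
\[
\frac{[w,r]}{[p,r]}-[w,p]\le[w,r]-[w,p].
\]
The right side has mean zero when $p$ and $r$ both have law $\nu$. The derivative of $A_X$ along the same vector is zero if $\|X\|>2$, and otherwise it is
\[
W_X(p,w)=\frac{a_X(w)-[w,p]\,a_X(p)}{\sqrt{1+a_X(p)^2}}=\frac{\sinh A_X(w)}{\cosh A_X(p)}-[w,p]\tanh A_X(p).
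\]
Set $W_X=0$ for $\|X\|>2$. Multiply \eqref{eq:first} by $\sinh D(p,w)$ and average over $z$ and $p\sim\mu_z$. This gives $\E\,W_X(p,w)\le O(\gamma)$.

Where $D(p,w)\le2$, we have $|A_X(w)-A_X(p)|\le4$, so $W_X$ is bounded and $O(1)$-Lipschitz in $p$. By Step 2 we may replace $p$ with $\hat p$ at a cost $O(\gamma)$. At each of the fixed points $\hat p$ and $w$, the difference $a_X-a_v$ is centred with variance at most $e^{2T}/q=\gamma^4$. Also $\Pp(\|X\|>2)=O(1/q)$. So, except with probability $O(\gamma)$, we have $\|X\|\le2$ and both differences are at most $\gamma$ in absolute value. In that case the first formula for $W_X$ gives $W_X(\hat p,w)=W_v(\hat p,w)+O(\gamma)$. Choosing $\gamma$ small enough, we conclude that
\begin{equation}\label{eq:W}
W_v(\hat p,w)\le1/4\qquad\text{for all }w\in\Omega\text{ with }D(\hat p,w)=1 .
\end{equation}

\emph{Step 4: location of $\hat p$.} The gradient of $A_v$ has norm at least $1/2$ everywhere. If $D(o,\hat p)\le T-1$, we can take $w$ in the direction of this gradient, which contradicts \eqref{eq:W}. Hence $t:=D(o,\hat p)>T-1$.

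If $a:=a_v(\hat p)\le-1$, take $w$ on the segment from $\hat p$ to $o$. Then
\[
W_v(\hat p,w)=\frac{\sinh1}{\sinh t}\cdot\frac{|a|\cosh t-1/2}{\sqrt{1+a^2}}\ge\frac{|a|-1/2}{\sqrt{1+a^2}}>\frac14,
\]
again a contradiction. So $\ip{\hat u}v\ge1/2-1/\cosh t\ge3/8$.

Finally, for $p\in\supp\nu$,
\[
\|u(p)-\hat u\|^2\le2-2\ip{u(p)}{\hat u}=\frac{2[p,\hat p]}{p_0\hat p_0}=O(e^{-2T})=O\Big(\frac1{\delta q}\Big).\qedhere
\]
\end{proof}

\subsection{The data and the strategy}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Parameters.} Let $\eps_0=\eta\delta/16$ and $q=\lceil C_1Q^2\log^3Q\rceil$, where $C_1$ is large in terms of $\eta$. Then $T=O_\eta(\log Q)$, and the assumption on $d$ allows us to apply Lemma~\ref{lem:geo}(c).

One sample consists of $n_0=\lceil TL\Delta/\sigma^2\rceil$ independent base samples. Its loss is the average over them of
\[
(\Delta/T)\,F_z\big(x\sqrt{\delta LT/\Delta}\big).
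\]
By Lemma~\ref{lem:smooth}, this loss is $L$-smooth, the gap at $x_0=0$ is at most $\Delta$, and the coordinate variances are at most $\sigma^2/d$, whatever the law of $z$. The rescaling multiplies gradients by $\sqrt{\delta L\Delta/T}$. It therefore suffices to work in the original scale and to show that, with probability at least $(1-\eta)\alpha$, the output is not nearly stationary.

Each worker holds $n=Nn_0$ base samples. Put
\[
\tau=\frac1{8M\sqrt n},\qquad s=\frac5{\tau^2}=320M^2n .
\]
Since $M^2n\le QT$, the ratio $q/(s^2\log q)$ is as large as we wish when $C_1$ is large.

\emph{The distribution.} We draw the instance at random. Let $v\sim\mathcal N(0,I/q)$. Independently, let the \emph{pool} $\Pi$ consist of a Poisson number, of mean $q^{nM+1}$, of independent pairs $(\xi,\theta)$. In each pair, $\xi\sim\mathcal N(0,I/q)$ and the \emph{label} $\theta$ is independent and uniform on $[0,1]$.

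Given $(v,\Pi)$, a base sample is $z=(X,S)$. Here $X=v+e$ with $e\sim\mathcal N(0,I/q)$, and the unordered set $S$ is obtained from $\Pi$ by deleting each pair independently with probability $1/q$. Let $\chi(t)=\min\{1,(t-1)_+\}$. The function $\psi$ of the sample is given by
\[
\Theta_S(u)=\sum_{(\xi,\theta)\in S}\theta\,\chi(\ip u\xi/\tau),\qquad\psi(p)=\delta\dist\big(\Theta_S(u(p)),\mathbb Z\big).
\]

\emph{What a stationary point must encode.} Call the instance \emph{regular} if $\frac12\le\|v\|^2\le2$ and every matrix whose columns are at most $s$ distinct pool vectors has operator norm at most $2$. For $s\le q/4$, one such Gaussian matrix violates this bound with probability at most $e^{-q/8}$~\cite{davidson}. So the instance is regular except with probability
\[
O(1/q)+3q^{s(nM+1)}e^{-q/8}=O(1/q).
\]

Take a regular instance and $\|u\|\le1$. Fewer than $s$ pool vectors have $\ip u\xi>\tau$, because $s\tau^2>4$. This has two consequences. Every $\Theta_S$ is Lipschitz on the unit ball, with constant $2\sqrt s/\tau\le s$. Also, a fresh $S$ has $\Theta_S(u)=\Theta_\Pi(u)$ except with probability $s/q$. By Lemma~\ref{lem:stat}, every nearly stationary $x$ therefore satisfies
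\begin{equation}\label{eq:need}
\ip{\hat u}v\ge\frac38,\qquad\big|\ip{x''}\iota-\delta\dist(\Theta_\Pi(\hat u),\mathbb Z)\big|\le\eps_0+\frac{C_0s}{\sqrt q}+\frac sq\le2\eps_0 .
\end{equation}

\emph{The strategy.} Let $\mathcal B$ be a uniformly random set of $\alpha M$ workers. Denote the true base samples of worker $m$ by $(v+e_{m,j},S_{m,j})$ for $j\le n$. Let $U$ be the set of pairs of $\Pi$ that belong to none of the $nM$ sets $S_{m,j}$. By Poisson thinning, $U$ is a Poisson sample of mean size $q$, independent of $v$ and of all the datasets.

If $|U|<M$, the adversaries do nothing. This has probability $O(1/q)$, and from now on we condition on $|U|\ge M$. The adversaries draw distinct pairs $(\xi_m^*,\theta_m^*)$, $m\in\mathcal B$, uniformly from $U$. Worker $m\in\mathcal B$ replaces each $e_{m,j}$ with
\[
\tilde e_{m,j}=e_{m,j}-\frac1n\sum_{i=1}^ne_{m,i}+\frac{\xi_m^*}{\sqrt n},
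\]
and then follows the protocol. For honest workers set $\tilde e_{m,j}=e_{m,j}$. Let $\xi_m=n^{-1/2}\sum_j\tilde e_{m,j}$, so that $\xi_m=\xi_m^*$ for $m\in\mathcal B$.

The mean of a Gaussian sample is independent of its residuals. Hence, given $\mathcal B$, $v$ and the sets $S_{m,j}$, the vectors $\tilde e_{m,j}$ are still independent with law $\mathcal N(0,I/q)$. The output $\hat x$ is a function of the modified datasets and of independent random bits. Consequently:
\begin{itemize}
\item[(i)] $\mathcal B$ is independent of $(v,(\tilde e_{m,j}),\hat x)$;
\item[(ii)] each label $\theta_m^*$ is uniform, given $\mathcal B$, the variables in (i), all the pool vectors and all the other labels.
\end{itemize}

\emph{The fingerprint.} Let $\hat u$ be the vector associated with $\hat x$, and let
\[
Y=\sum_{m,j}\tilde e_{m,j}-v=\sqrt n\sum_m\xi_m-v .
\]
This Gaussian vector is uncorrelated with every $v+\tilde e_{m,j}$. It is therefore independent of the modified datasets, and of $\hat u$. Thus $\E\ip{\hat u}Y^2\le(nM+1)/q$, and $|\ip{\hat u}Y|\le1/8$ except with probability $O(nM/q)$.

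Let $m^*$ maximize $\ip{\hat u}{\xi_m}$, with ties broken by index. By (i), $\Pp(m^*\in\mathcal B)=\alpha$. Suppose that the instance is regular, that $|\ip{\hat u}Y|\le1/8$, and that $\hat x$ is nearly stationary. Then the first part of \eqref{eq:need} gives
\[
\ip{\hat u}{\xi_{m^*}}\ge\frac1{4M\sqrt n}=2\tau .
\]

Consider the event that $m^*\in\mathcal B$ and $\ip{\hat u}{\xi_{m^*}}\ge2\tau$. It is determined by $\mathcal B$ and the variables in (i). On this event the label $\theta^*_{m^*}$ enters $\Theta_\Pi(\hat u)$ with coefficient $1$. By (ii), $\delta\dist(\Theta_\Pi(\hat u),\mathbb Z)$ is then conditionally uniform on $[0,\delta/2]$. So the second part of \eqref{eq:need} holds with conditional probability at most $8\eps_0/\delta=\eta/2$.

Adding up the exceptional events, $\hat x$ fails to be nearly stationary with probability at least
\[
\alpha-\alpha\eta/2-O(nM/q)\ge(1-\eta)\alpha,
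\]
where we used $\alpha\ge1/M$ and took $C_1$ large. This probability is an average over $(v,\Pi,\mathcal B)$, so the same bound holds for some fixed value of this triple.
\end{proof}

\begin{corollary}
Fix $M\ge3$, $L,\Delta,\sigma>0$, an integer $\alpha M\in[1,M/2)$ and $0<\beta<\alpha$. Let $\eps^*(N,d)$ be the infimum of the accuracies that some protocol guarantees with probability $1-\beta$ against $\alpha M$ omniscient adversaries. For $d=\lceil N^a\rceil$ and $N\to\infty$,
\[
\eps^*\le N^{-(2-a)/12+o(1)}\ \text{ if }0<a<2,\qquad\eps^*=\Theta\big(1/\sqrt{\log N}\big)\ \text{ if }a>2 .
\]
For small $\eps$, the number $N^*$ of samples per worker needed for accuracy $\eps$ in dimension $d\ge2$ satisfies
\[
\Omega\Big(\min\Big\{\frac{\sqrt d}{\log^4d},\ e^{\Omega(1/\eps^2)}\Big\}\Big)\le N^*\le\min\Big\{\widetilde O\Big(\frac{\sqrt d}{\eps^6}\Big),\ e^{O(1/\eps^2)}\Big\}.
\]
\end{corollary}

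\begin{proof}
Combine Theorems \ref{thm:upper} and \ref{thm:free} with Theorem~\ref{thm:lower}, choosing $\eta$ such that $(1-\eta)\alpha>\beta$. If $d$ is too small for Theorem~\ref{thm:upper}, add dummy coordinates.
\end{proof}

\begin{remark}
In the coordinate-wise notation, the hard instance has $\|\vec L\|_1=dL$ and $\|\vec\sigma\|_1=\sigma\sqrt d$. Theorem~\ref{thm:lower} gives $\E\|g(\hat x)\|_1=\Omega\big(\alpha(\|\vec L\|_1\Delta)^{1/2}\log^{-3/2}Q\big)$. So the dimension-free rate $N^{-1/4}$ sought in~\cite{akoun} cannot hold against adversaries that know the data, for \textsc{SignSGD}, \textsc{Signum} or any other protocol. This does not contradict guarantees against online adversaries.
\end{remark}

\begin{remark}
For a fixed set of adversaries, the failure probability $\alpha$ in Theorem~\ref{thm:lower} cannot be improved. A server that returns the model trained by one random worker obtains a polynomial rate with probability $1-\alpha-o(1)$. When $d\ge CQ^2\log^8Q$, no protocol is appreciably more reliable than this.
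\end{remark}

\section{Conclusion}

Blind and online adversaries can be tolerated at a cost independent of the model size. Adversaries that know the data cannot, unless one accepts a logarithmic rate. For a fixed number of workers, the sample size that restores polynomial rates is $d^{1/2+o(1)}$, the square root of what uniform convergence requires. The threshold is the same whether or not the random bits are secret, and whether the adversaries send arbitrary messages or only alter their own data.

Several questions remain. We have not matched the dependence on $M$, nor the power of $1/\eps$ in Theorem~\ref{thm:upper}. The samples of our hard instance have exponentially long descriptions, so the lower bound does not provide an efficient attack on a given neural network. Finally, our workers send far more than one bit per coordinate, and we do not know whether $\sqrt d$ samples suffice with the communication cost of \textsc{SignSGD}.

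\end{document}
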